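# Private Identification Without Estimation: An Order Embedding for Arbitrary Private Algorithms and Its Use in Quantile Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private tasks whose correct answers depend only on the relative order of the data. Privately estimating even one quantile of real-valued data is impossible without further assumptions. We show that no such obstruction exists for any order-based task: for these tasks the real line is essentially no harder than a grid of polynomial size. First, we construct a randomized map from $N$ records in any ordered domain to a grid of size $\mathrm{poly}(N/\delta)$. It preserves every comparison and every tie with probability $1-\delta$, and it turns every $\epsilon$-differentially private algorithm on the grid into an $O(\epsilon\log(2/\epsilon))$-differentially private algorithm on the original domain. Further, we prove that no map of this kind avoids the logarithm in general. The logarithm disappears if groups of $O(1/\epsilon)$ adjacent records may share a label. Second, we use the map to sort $K$ samples privately with the optimal $\Theta(\log(K/\delta)/\epsilon)$ points per sample. This gives a private algorithm for best-arm identification, top-$k$ identification and full ranking in quantile bandits, whose privacy cost per arm is logarithmic in the number of arms.

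## I. Introduction

Differential privacy (DP) [2] interacts badly with large ordered domains. To output any point between the smallest and the largest record of a dataset from a domain $\mathcal X$, an algorithm needs $\Omega(\log|\mathcal X|)$ records under pure DP [3], [4] and $\Omega(\log^*|\mathcal X|)$ records under approximate DP [5], [6]. Private algorithms for numerical data therefore usually assume a known grid or a regular distribution.

Many questions about such data never ask for a point of the domain. We call a task *ordinal* if its correct answers are determined by how the records compare with each other. Examples include the following.

1. The records are response times of $K$ servers, and the goal is to rank the servers by their 95th percentiles.
2. The records are diagnostic scores of healthy and sick patients, and the goal is to publish the ROC curve of the score.
3. The records are vectors of financial losses, and the goal is to describe the dependence among the coordinates through their copula.

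Nikolakakis, Kalogerias, Sheffet and Sarwate [1] found that one ordinal task escapes the lower bounds above. In a multi-armed bandit, the arm with the highest quantile can be identified privately for arbitrary real rewards, although no quantile can be estimated. Their algorithm compares arms in pairs, and its privacy cost per arm is proportional to the number $K$ of arms. They asked whether this factor is needed, and suggested that the distinction between estimation and identification could matter elsewhere. We show that the distinction holds for every ordinal task.

The obvious approach is to replace each record by its rank and run a private algorithm on $\{1,\dots,N\}$. This destroys privacy, because one record can move all the ranks. Suppose that two groups alternate in sorted order, and that the algorithm reports a noisy count of the even ranks in the first group. Moving the largest record to the bottom changes this count by about $N/2$. We need labels that respect the order while the algorithm reading them, whatever it is, cannot detect such a shift.

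Our contributions are as follows.

- We construct a random increasing sequence of integers whose law changes by at most a constant factor when any one term is deleted (Theorem 1).
- We give a *random order embedding* into a grid of polynomial size (Algorithm 1). It preserves the order exactly with high probability (Theorem 2). Every $\epsilon$-DP algorithm applied to its output is $O(\epsilon\log(2/\epsilon))$-DP (Theorem 3). Thus, for constant $\epsilon$, any ordinal task that is solvable on the grid is solvable on the real line with the same accuracy and a constant-factor loss in privacy (Corollary 1). The result also covers multivariate records and approximate DP.
- We prove a matching lower bound for black-box embeddings when $\epsilon\le N^{-\Omega(1)}$ (Theorem 4).
- We determine the sample complexity of privately sorting $K$ lists (Theorem 5). We then remove the factor $K$ from the bound of [1], for best-arm identification and for general ranking objectives (Theorem 6).

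### A. Prior Work

*1) Private algorithms that avoid the domain.* Individual rank statistics can be released by adding noise calibrated to their sensitivity, as in the tests of Couch et al. [7] and the comparisons of [1]. A task with finitely many answers can be handled by the exponential mechanism [8], scoring each answer by the number of records that must change to make it correct [9]. The standard error bound is then proportional to the logarithm of the number of answers, which is of order $K\log K$ for a ranking. Neither method transfers algorithms designed for a grid.

*2) Hiding a shift by random cuts.* The closest techniques cut an ordered sequence into pieces of random length, so that one piece absorbs an inserted record. Cohen et al. [10] analyze this idea, which goes back to [5], in their Reorder-Slice-Compute paradigm. Andersson et al. [11] use it for counting on streams in which an insertion delays all later items. Chan et al. [12] give a generic wrapper for such streams. These reductions give approximate DP and treat a whole piece as one unit.

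We also use random cuts. To obtain pure DP we must handle the cases in which no nearby piece can grow or shrink, so that pieces must be created or removed. Theorem 1 makes this possible. Paying its constant loss only with probability $O(\epsilon)$ is in the spirit of amplification by subsampling [13]. Inside a piece we use the randomized search trees of Seidel and Aragon [14]. Our lower bound rests on the online labeling bound of Bulánek, Koucký and Saks [15]. We know of no earlier order-preserving reduction that applies to every private algorithm.

*3) Bandits.* Non-private quantile bandits are studied in [16], [17], [1]. Private identification of the best mean is studied by Sajed and Sheffet [18] and Jourdan and Azize [19]. Our bandit algorithm takes its epochs from [18], its gap and order-statistic windows from [1], and its ranking objective from Katariya et al. [20].

## II. Problem Statement

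Let $\mathcal X$ be any totally ordered set and let $[M]=\{0,\dots,M-1\}$. A dataset has $N$ records. Each record consists of $d$ values from $\mathcal X$ and an arbitrary *tag*, such as the name of a group. Two datasets are *neighbors* if they differ in one record. An algorithm $A$ is $(\epsilon,\gamma)$-DP if
$$\mathbb P[A(D)\in\mathcal O]\le e^\epsilon\,\mathbb P[A(D')\in\mathcal O]+\gamma$$
for all neighbors $D,D'$ and all output events $\mathcal O$. It is $\epsilon$-DP if $\gamma=0$.

Throughout, $\epsilon\in(0,1]$, the letter $\delta\in(0,1/3]$ denotes a failure probability, and $C,C_0,C_1$ are absolute constants.

**Definition 1.** Vectors $x\in\mathcal X^N$ and $z\in[M]^N$ have the same *order type* if $x_i\le x_j\iff z_i\le z_j$ for all $i,j$. Two datasets have the same order type if their tags agree and this condition holds in each of the $d$ coordinates. An *ordinal task* assigns to every dataset a set of acceptable outputs that depends only on its order type.

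**Definition 2.** The vector $z$ is a *$t$-coarsening* of $x$ if $x_i\le x_j$ implies $z_i\le z_j$, and every label shared by two different values is carried by fewer than $t$ records.

We call a function $f\ge0$ *$\epsilon$-stable* if $f(z)\le e^\epsilon f(z')$ whenever $z$ and $z'$ differ in one record. We write $z_{-u}$ for $z$ with record $u$ removed.

## III. Deletion Bound

Our main tool is a random sequence of labels that hides the removal of any one of them. For a sequence $S=(S_0,S_1,\dots)$, let $S^{-j}$ be the sequence obtained by deleting $S_j$ and renumbering the later terms.

**Theorem 1 (Deletion Bound).** *For every integer $h\ge0$ there is a random integer sequence $0=S_0\le S_1\le\cdots$ such that, for every $j\ge1$:*

*(a) $\mathbb P[S_j=S_{j-1}]\le3\cdot4^{-h}$ and $\mathbb E[S_j-S_{j-1}]\le13\cdot2^h$.*

*(b) Every nonnegative function $G$ of finitely many terms satisfies*
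$$C_0^{-1}\,\mathbb E\,G(S)\le\mathbb E\,G(S^{-j})\le C_0\,\mathbb E\,G(S).$$

The constant $C_0$ does not depend on $h$, so ties can be made rare at no cost in (b).

Independent, identically distributed increments cannot achieve this. Deletion adds two increments together, so (b) would force the smallest possible increment to be $0$. Its probability $p$ would then satisfy $p^2\ge p/C_0$. We instead let the logarithm of the increments follow a Markov chain that is attracted to $h$. Small increments are rare, but they occur next to other small increments. The proof is in Appendix A.

## IV. An Order Embedding That Preserves Privacy

### A. The Algorithm

Giving the $j$-th smallest value the label $S_j$ already preserves the order, but it adds a constant to the privacy parameter. To make the loss vanish with $\epsilon$, Algorithm 1 uses $S$ only for one value in every $\Theta(1/\epsilon)$ records. The values in between are labeled locally.

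The algorithm has an *exact* mode and a *coarse* mode. Its parameters are
$$w=\max\{112,\lceil1/\epsilon\rceil\},\quad J=\lceil N/w\rceil,\quad h=\lceil\log_4(9J/\delta)\rceil,\quad B=\lceil39J2^h/\delta\rceil .$$
We set $L=\lceil\log_2(12N^3/\delta)\rceil$ in exact mode and $L=1$ in coarse mode. Note that $1\le\epsilon w\le112$.

> **Algorithm 1: Random Order Embedding $R$**
>
> **Input:** $x\in\mathcal X^N$.
>
> 1. Sort the records into positions $1,\dots,N$, breaking ties by index.
> 2. *Mark* the integers $\tau_0=-7w$ and $\tau_k=\tau_{k-1}+\xi_k$ for $k\ge1$. The *spacings* $\xi_k$ are independent and uniform on $\{w+1,\dots,3w\}$.
> 3. Call a value an *anchor* if some record with that value is at a marked position. Let $v_1<v_2<\cdots$ be the anchors. *Stretch* $j\ge0$ consists of the records whose value is not an anchor and exceeds exactly $j$ anchors.
> 4. Draw $S$ from Theorem 1. Give the pair $(S_j,0)$ to every record with value $v_j$.
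> 5. Give each record of stretch $j$ a pair $(S_j,y)$.
>    - *Coarse mode:* set $y=1/2$.
>    - *Exact mode:* give the records independent uniform priorities. Insert the values of the stretch into a binary search tree in order of priority, skipping duplicates. The root has depth $0$ and $y=1/2$. The left and right children of a node at depth $k$ with number $y$ have numbers $y-2^{-k-2}$ and $y+2^{-k-2}$. Each record receives the number of its value.
> 6. Replace each pair $(s,y)$ by the label $2^L\min\{s,B\}+\lfloor2^Ly\rfloor$.

The labels lie in $[M]$ with $M=2^L(B+1)$. They are passed to a private algorithm and are not published. There are at most $J$ anchors. A stretch occupies consecutive unmarked positions, so it has fewer than $3w$ records.

For $d>1$ we apply $R$ independently to each coordinate and keep the tags.

### B. Analysis

We begin with correctness.

**Theorem 2.** *For every $x\in\mathcal X^N$, the following hold with probability at least $1-\delta$.*

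*(a) In exact mode, $R(x)$ has the order type of $x$. Here $M=O(N^5/\delta^3)$.*

*(b) In coarse mode, $R(x)$ is a $3w$-coarsening of $x$. Here $M=O(((1+\epsilon N)/\delta)^{3/2})$.*

*Proof.* By Theorem 1(a), the terms $S_0,\dots,S_J$ are distinct except with probability $3J4^{-h}\le\delta/3$. By Markov's inequality, $S_J\le B$ except with probability $\delta/3$. On these events the coarse labels are monotone, and different anchors and stretches receive different labels. This proves (b).

In exact mode the numbers $y$ lie in $(0,1)$ and increase strictly with the value inside each stretch. Step 6 preserves them if every node has depth less than $L$.

Consider a stretch of $m\ge1$ records. Treating tied records as distinct keys preserves all ancestor relations among the first-inserted copies, so it can only increase the height. For distinct keys, let $Y$ be the sum of $2^{\text{depth}}$ over the empty slots of the tree, starting from $Y=1$. The $k$-th insertion fills a uniformly random one of $k$ slots and quadruples its contribution. Hence
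$$\mathbb EY=\prod_{k=1}^m(1+3/k)\le4m^3 .$$
Summing over stretches, some node has depth at least $L$ with probability at most $4N^32^{-L}\le\delta/3$. This proves (a).

The bounds on $M$ follow from $B=O((J/\delta)^{3/2})$ and $J\le\min\{N,1+\epsilon N\}$. ∎

The next theorem is our main result. Its guarantee holds for all inputs, with no exception for the event on which Theorem 2 fails. Define
$$\lambda=\begin{cases}\log(2\min\{N,1/\epsilon\})&\text{in exact mode},\\ 1&\text{in coarse mode}.\end{cases}$$

**Theorem 3.** *Let $\epsilon'=Cd\lambda\epsilon$. For every $\epsilon$-DP algorithm $A$ on the grid, $A\circ R$ is $\epsilon'$-DP on $\mathcal X$. More generally, if $A$ is $(\epsilon,\gamma)$-DP, then $A\circ R$ is $\big(\epsilon',\gamma\frac{e^{\epsilon'}-1}{e^\epsilon-1}\big)$-DP.*

The proof uses two lemmas. The first concerns only the set $\mathcal M$ of marks.

Fix a position $r\ge1$. Let $\sigma<r\le\sigma'$ be the consecutive marks around $r$, and define
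$$\mathcal B=\{r\in\mathcal M\}\cup\{\sigma'-\sigma\in\{w+1,3w\}\}.$$
Let $\alpha$ be the first mark that is at least $r-7w$, and let $\beta$ be the last mark that is at most $r+7w$. Then
$$\alpha<r-4w,\qquad\beta>r+4w,\qquad\beta-\alpha\le14w.$$
The *exterior* $\mathcal E$ is the set of marks outside the open interval $(\alpha,\beta)$. It determines $\alpha$ and $\beta$.

**Lemma 1.** *Almost surely, $\mathbb P[\mathcal B\mid\mathcal E]\le56/w\le1/2$.*

The proof is in Appendix B.

The second lemma says that removing a record before the embedding or after it gives almost the same result. In it, $R$ is run on $x_{-u}$ with the same $w,h,B,L$ as on $x$.

**Lemma 2.** *For every $x\in\mathcal X^N$, every record $u$, and every $\epsilon$-stable $f$ on $[M]^{N-1}$,*
$$e^{-C_1\lambda\epsilon}\,\mathbb Ef(R(x_{-u}))\le\mathbb Ef(R(x)_{-u})\le e^{C_1\lambda\epsilon}\,\mathbb Ef(R(x_{-u})).$$

*Proof.* A stable function that vanishes somewhere vanishes everywhere, so assume $f>0$. Let $r$ be the position of $u$ in $x$, and put
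$$F(\mathcal M)=\mathbb E[f(R(x)_{-u})\mid\mathcal M],\qquad F^-(\mathcal M)=\mathbb E[f(R(x_{-u}))\mid\mathcal M].$$

*Step 1: changing the marks near $r$ costs a constant factor.* Let $\mathcal M_1$ and $\mathcal M_2$ be possible mark sets with the same exterior. We claim that
$$F(\mathcal M_1)\le\Lambda F(\mathcal M_2),\qquad\Lambda=C_0^{26}e^{14w\epsilon}=O(1),\tag{1}$$
and that the same holds for $F^-$. The argument is identical for the two functions.

Let $V_1,V_2$ be the two sets of anchors and let $V=V_1\cup V_2$. Each mark set has at most 13 marks in $(\alpha,\beta)$, so $|V\setminus V_i|\le13$.

Consider a modified experiment. Assign $S_1,S_2,\dots$ to the elements of $V$ in increasing order. Run $i$ uses the anchors $V_i$ with the terms assigned to them, and both runs use the same priorities. Run $i$ therefore uses $S$ with at most 13 fixed terms deleted. By Theorem 1(b), its expected value of $f$ is within a factor $C_0^{13}$ of $F(\mathcal M_i)$.

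In this experiment, all records at positions outside $(\alpha,\beta)$ receive the same label in both runs. To see this, suppose that some record has position at least $\beta$. Then position $\beta$ holds a record, and its value is an anchor in both runs. Whether a larger value is an anchor depends only on the marks beyond $\beta$. The anchors, stretches and labels from that value onward therefore coincide. Likewise, if some record has position at most $\alpha$, then the value at $\alpha$ is a common anchor and everything up to it coincides.

The two runs thus differ in at most $14w$ labels. Stability of $f$ gives (1).

*Step 2: the event $\mathcal B$ contributes little.* Fix the exterior, and let $F_{\min}$ be the minimum of $F$ over the finitely many mark sets with this exterior. By (1) and Lemma 1,
$$\mathbb E[F\mathbf 1_{\mathcal B}\mid\mathcal E]\le\frac{56\Lambda}{w}F_{\min},\qquad\mathbb E[F\mathbf 1_{\mathcal B^c}\mid\mathcal E]\ge\frac12F_{\min}.$$
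Let $\theta=112\Lambda/w=O(\epsilon)$. Averaging over the exterior, we obtain for every event $\mathcal G\supseteq\mathcal B^c$
$$\mathbb E[F\mathbf 1_{\mathcal G}]\le\mathbb EF\le(1+\theta)\,\mathbb E[F\mathbf 1_{\mathcal G}].\tag{2}$$
The same holds for $F^-$.

*Step 3: outside $\mathcal B$, one spacing absorbs the record.* Define
$$\mathcal G=\{r\notin\mathcal M,\ \sigma'-\sigma\ge w+2\},\qquad\mathcal G^-=\{\sigma'-\sigma\le3w-1\}.$$
Both events contain $\mathcal B^c$.

Let $T$ shorten the spacing from $\sigma$ to $\sigma'$ by one and keep all other spacings. Then $T$ is a bijection from $\mathcal G$ to $\mathcal G^-$. It preserves probability because the spacings are uniform. For $\mathcal M\in\mathcal G$, the records marked by $\mathcal M$ in $x$ are exactly those marked by $T\mathcal M$ in $x_{-u}$. Hence the two runs have the same anchors.

Give the two runs the same $S$ and the same priorities. Let $z$ and $z^-$ be their labels for the records other than $u$. In coarse mode, or if $x_u$ is an anchor, we have $z=z^-$.

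Otherwise only the stretch of $u$ is affected. Take a record $i$ of this stretch that lies $k$ positions away from $u$, and follow its search path in both trees. At each step the current subtree holds an interval of values, and its root comes from the record of that interval inserted first. The paths agree unless this record is $u$ at some step. In that case $u$ is inserted first among the $k+1$ records from $u$ to $i$, which has probability $1/(k+1)$. The Hamming distance $H$ between $z$ and $z^-$ therefore satisfies
$$\mathbb EH\le2\log\min\{3w,N\}.$$

Condition on $S$ and on the priorities outside this stretch. The bound on $\mathbb EH$ is unaffected. All possible vectors $z$ and $z^-$ now agree outside a fixed set of fewer than $3w$ records. Their values of $f$ thus lie in a common interval $[f_0,e^{3w\epsilon}f_0]$. Since $|a-b|\le\max\{a,b\}\,|\log a-\log b|$, we have
$$|f(z)-f(z^-)|\le e^{3w\epsilon}f_0\,\epsilon H .$$
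Both conditional expectations of $f$ are at least $f_0$. It follows that $F(\mathcal M)$ and $F^-(T\mathcal M)$ are within a factor $1+\theta'$ of each other, where
$$\theta'=2\epsilon e^{3w\epsilon}\log\min\{3w,N\}=O(\lambda\epsilon)$$
in exact mode, and $\theta'=0$ in coarse mode.

Since $T$ preserves probability, $\mathbb E[F\mathbf 1_{\mathcal G}]$ and $\mathbb E[F^-\mathbf 1_{\mathcal G^-}]$ are within a factor $1+\theta'$ of each other. By (2), $\mathbb EF$ and $\mathbb EF^-$ are within a factor $(1+\theta)(1+\theta')\le e^{C_1\lambda\epsilon}$. ∎

*Proof of Theorem 3.* Let $D$ and $D'$ differ in record $u$, and fix an output event $\mathcal O$. Put $c=\gamma/(e^\epsilon-1)$ and
$$p(z)=\mathbb P[A(z)\in\mathcal O]+c.$$
Since $\gamma+c=e^\epsilon c$, the function $p$ is $\epsilon$-stable.

Let $f(z_{-u})$ be the infimum of $p(z)$ over all choices of record $u$, including its tag. Then $f$ is $\epsilon$-stable and
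$$f(z_{-u})\le p(z)\le e^\epsilon f(z_{-u}).$$
Apply Lemma 2 to each of the $d$ coordinates in turn, conditioning on the labels of the other coordinates. Since $D_{-u}=D'_{-u}$,
$$\mathbb E\,p(R(D))\le e^{\epsilon+dC_1\lambda\epsilon}\,\mathbb Ef(R(D_{-u}))\le e^{\epsilon+2dC_1\lambda\epsilon}\,\mathbb E\,p(R(D')).$$
For a large enough $C$, the last factor is at most $e^{\epsilon'}$. Subtracting $c$ gives the claim. ∎

Combining Theorems 2 and 3, with failure probability $\delta/d$ per coordinate, gives the general transfer principle.

**Corollary 1.** *There is an $M=O(N^5d^3/\delta^3)$ with the following property. Suppose that an $\epsilon$-DP algorithm solves an ordinal task on every dataset of $N$ records over $[M]^d$ with probability at least $1-\delta_0$. Then, for every totally ordered set $\mathcal X$, an $O(d\epsilon\log(2/\epsilon))$-DP algorithm solves the same task on every dataset of $N$ records over $\mathcal X^d$ with probability at least $1-\delta_0-\delta$.*

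The corollary makes no assumption on the number of possible answers or on how the answers respond to small changes in the order.

We next show that the logarithm in exact mode cannot be removed.

**Theorem 4.** *For every $c\ge1$ there is a $c'>0$ such that the following holds for all large $N$ and all $\epsilon\le N^{-1/c}$. Let $R$ be any randomized map from $\mathbb R^N$ to $[M]^N$, with $M\le N^c$, that preserves the order type of each input with probability at least $1-1/N$. If $A\circ R$ is $\mu\epsilon$-DP for every $\epsilon$-DP algorithm $A$, then $\mu\ge c'\log N$.*

This matches Theorem 3 throughout its range. At $\epsilon=1/N$ it gives $\mu=\Omega(\log(1/\epsilon))$.

*Proof.* In *online labeling*, $n$ distinct keys arrive one at a time. An algorithm must maintain integer labels that respect their order, and it pays one unit whenever it assigns or changes a label. Bulánek, Koucký and Saks [15] prove that with $n^{O(1)}$ labels, every randomized algorithm has expected cost $\Omega(n\log n)$ on some fixed sequence of keys.

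Let $n=\min\{N,\lfloor1/\epsilon\rfloor\}$. Then $M\le n^{O(1)}$ and $\log n=\Omega(\log N)$, with constants depending on $c$. Fix the last $N-n$ inputs to zero and ignore their labels, so that $R$ becomes a map from $\mathbb R^n$ to $[M]^n$. We may assume $\mu\epsilon\le1$, since otherwise $\mu>n$.

Let $\varphi:[M]^n\to[0,n]$ be 1-Lipschitz in Hamming distance. The algorithm that outputs $1$ with probability $(1+\epsilon\varphi(z))/3\in[1/3,2/3]$, and $0$ otherwise, is $\epsilon$-DP. For neighbors $x,x'$ this gives
$$\frac\epsilon3\,\big|\mathbb E\varphi(R(x))-\mathbb E\varphi(R(x'))\big|\le\frac23(e^{\mu\epsilon}-1)\le\frac43\mu\epsilon .$$
Every 1-Lipschitz function can be shifted into $[0,n]$. By Kantorovich–Rubinstein duality, $R(x)$ and $R(x')$ therefore have a coupling with expected Hamming distance at most $4\mu$.

Given keys $k_1,\dots,k_n$, let $x^j=(k_1,\dots,k_j,0,\dots,0)$. Maintain a vector $Z^j$ with the law of $R(x^j)$, by sampling it given $Z^{j-1}$ from such a coupling. At time $j$, use the first $j$ entries of $Z^j$ as labels if they respect the order. Otherwise use the ranks of the keys.

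This is an online labeling algorithm. Ranks are used at time $j-1$ or $j$ with probability at most $2/n$, so each step has expected cost at most $4\mu+3$. Hence $(4\mu+3)n=\Omega(n\log n)$. ∎

## V. A Private Algorithm for Ranking Quantile Arms

### A. Private Sorting

Consider $K\ge2$ lists, each containing $m$ points of $\mathcal X$. Each point is one record. An ordering of the lists is *consistent* if list $a$ precedes list $b$ whenever every point of $a$ is smaller than every point of $b$.

**Theorem 5.** *There is an $\epsilon$-DP algorithm that, for some $m=O(\log(K/\delta)/\epsilon)$, outputs a consistent ordering of any input with probability at least $1-\delta$. If $|\mathcal X|\ge2K-1$, every such algorithm needs*
$$m\ge\frac1\epsilon\log\frac{(K-1)(1-\delta)}{\delta}=\Omega\Big(\frac{\log(K/\delta)}{\epsilon}\Big).$$

*Proof.* Let $\epsilon_1=\epsilon/C$. Apply $R$ in coarse mode to all $Km$ points, with parameters $\epsilon_1$ and $\delta/2$. For a list $a$ and $j\in[M]$, let $s_a(j)$ be the smaller of two counts: the number of its labels that are at most $j$, and the number that are at least $j$. Independently for each list, draw $j_a$ with probability proportional to $\exp(\epsilon_1s_a(j)/2)$. Order the lists by $j_a$.

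Each score has sensitivity one and the lists are disjoint sets of records. The algorithm on the grid is therefore $\epsilon_1$-DP [8]. By Theorem 3, the whole algorithm is $\epsilon$-DP.

A median label has score at least $m/2$. By the guarantee of the exponential mechanism, with probability at least $1-\delta/2$ all lists satisfy
$$s_a(j_a)\ge\frac m2-\frac2{\epsilon_1}\log\frac{2KM}\delta .$$
Take $m=\lceil C'\log(K/\delta)/\epsilon\rceil$. Theorem 2(b) gives $\log M=O(\log(K/\delta)+\log C')$, and $w=O(1/\epsilon)$. The right side is thus at least $3w$ when $C'$ is a large enough constant.

Assume also that the labels form a $3w$-coarsening. Suppose that list $a$ lies entirely below list $b$, but $j_a\ge j_b$. Then at least $3w$ points of $a$ have labels at least $j_a$, and some point of $b$ has a label at most $j_b$. By monotonicity all these labels are equal, which contradicts Definition 2. The ordering is therefore consistent.

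For the lower bound, let lists $2,\dots,K$ be constant at $2,4,\dots,2K-2$. Let list 1 be constant at one of $1,3,\dots,2K-1$. These $K$ inputs have distinct unique consistent orderings, and any two differ in $m$ records. On the first input, each of the other $K-1$ orderings is output with probability at least $e^{-\epsilon m}(1-\delta)$. Hence $\delta\ge(K-1)e^{-\epsilon m}(1-\delta)$. ∎

The output law of this algorithm depends on each list only as a multiset.

### B. Differentially Private Successive Elimination

Arm $a\in\{1,\dots,K\}$ gives independent real rewards with an arbitrary CDF $F_a$. Write $F_a^{-1}(p)=\inf\{x:F_a(x)\ge p\}$, which is $-\infty$ for $p\le0$ and $+\infty$ for $p>1$. Fix a level $q\in(0,1)$.

The learner must divide the arms into ordered classes of prescribed sizes, so that arms in higher classes have larger $q$-quantiles. We assume that such a division exists with strict inequalities between classes. Class sizes $(1,K-1)$ give best-arm identification, $(k,K-k)$ give top-$k$ identification, and $(1,\dots,1)$ give full ranking.

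For $a$ in a higher class than $b$, the gap of [1] is
$$\Delta_{ab}=\Delta_{ba}=\sup\{\eta\ge0:\ F_b^{-1}(q+\eta)\le F_a^{-1}(q-\eta)\}.$$
Let $\Delta_a$ be the minimum of $\Delta_{ab}$ over arms $b$ in other classes, and assume $\Delta_a>0$. As in [1], neighboring inputs differ in one reward, and the output includes the entire sequence of pulls.

For epoch $j\ge1$, put $\Gamma_j=2^{-j}$ and $\delta_j=\delta/(4j^2)$. Let $m_j$ be the list length of Theorem 5 for $2K$ lists, privacy $\epsilon/2$ and failure probability $\delta_j$. Fewer lists can be handled by adding dummy lists. Put
$$n_j=\Big\lceil\max\Big\{\frac8{\Gamma_j^2}\log\frac{2K}{\delta_j},\ \frac{2m_j}{\Gamma_j}\Big\}\Big\rceil .$$
We write $X^a_{(k)}$ for the order statistics of the current sample of arm $a$. We set $X^a_{(k)}=-\infty$ for $k<1$ and $X^a_{(k)}=+\infty$ for $k>n_j$.

> **Algorithm 2: Private Ranking of Quantile Arms**
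>
> All arms start active. For $j=1,2,\dots$, while some arm is active:
>
> 1. Draw $n_j$ fresh rewards from each active arm.
> 2. Let $\mathcal L_a$ be the $m_j$ consecutive order statistics of arm $a$ that end at index $\lfloor n_j(q-\Gamma_j/4)\rfloor$. Let $\mathcal U_a$ be the $m_j$ that start at index $\lceil n_j(q+\Gamma_j/4)\rceil$.
> 3. Replace each point $x$ by $(x,0)$ in the lists $\mathcal U_a$ and by $(x,1)$ in the lists $\mathcal L_a$. Sort all lists by Theorem 5, using the lexicographic order on points.
> 4. For $a\ne b$, say that $a$ *beats* $b$ if $\mathcal U_b$ precedes $\mathcal L_a$.
> 5. Assign arm $a$ to a class if two conditions hold. It must beat at least as many active arms as there are unfilled places in lower classes. It must be beaten by at least as many active arms as there are unfilled places in higher classes. Make all assignments simultaneously and deactivate the assigned arms. If the assignments conflict, stop with an arbitrary answer.

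**Theorem 6.** *Algorithm 2 is $\epsilon$-DP. With probability at least $1-\delta$, it returns the correct classes and pulls each arm $a$ at most*
$$O\left(\Big(\frac1{\Delta_a^2}+\frac1{\epsilon\Delta_a}\Big)\log\Big(\frac K\delta\log\frac2{\Delta_a}\Big)\right)$$
*times.*

For best-arm identification, the bound of [1] has $K/(\epsilon\Delta_a)$ in place of $1/(\epsilon\Delta_a)$. Theorem 6 shows that this factor is unnecessary.

*Proof.* We first prove privacy. Each reward is used in only one epoch. Replacing it shifts a run of order statistics by one place. This changes each of $\mathcal L_a$ and $\mathcal U_a$, as a multiset, by at most one replacement. Given the earlier outputs, the ordering in that epoch is therefore $\epsilon$-DP. Given that ordering, later epochs do not depend on the reward. All pulls and assignments are functions of the orderings.

We now prove correctness. By the Dvoretzky–Kiefer–Wolfowitz inequality [21], an empirical CDF in epoch $j$ is uniformly within $\Gamma_j/4$ of the true CDF, except with probability $2e^{-n_j\Gamma_j^2/8}\le\delta_j/K$. Since $\sum_j2\delta_j\le\delta$, we may assume that this holds for all samples and that all orderings are consistent. Then, for every integer $k$,
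$$F_a^{-1}(k/n_j-\Gamma_j/4)\le X^a_{(k)}\le F_a^{-1}(k/n_j+\Gamma_j/4).$$
Using $m_j/n_j\le\Gamma_j/2$, we obtain the following bounds on all points of the lists:
$$F_a^{-1}(q-\Gamma_j)\le\mathcal L_a\le F_a^{-1}(q)\le\mathcal U_a\le F_a^{-1}(q+\Gamma_j).\tag{3}$$

If $a$ is in a lower class than $b$, then (3) puts $\mathcal L_a$ strictly below $\mathcal U_b$. Thus no arm beats an arm of a higher class.

Suppose inductively that all earlier assignments are correct. The unfilled places of each class then equal its number of active arms. If $a$ were assigned above its true class, then $a$ and all the arms it beats would belong below the assigned class. It would beat fewer arms than Step 5 requires. The symmetric argument excludes an assignment below the true class. All assignments are therefore correct.

Finally, let $a$ be in a higher class than $b$ and let $\Gamma_j<\Delta_{ab}$. By (3),
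$$\mathcal U_b\le F_b^{-1}(q+\Gamma_j)\le F_a^{-1}(q-\Gamma_j)\le\mathcal L_a .$$
Step 3 makes this comparison strict, so $a$ beats $b$.

Consequently each arm $a$ is assigned no later than the first epoch $j_a$ with $2^{-j_a}<\Delta_a$. We have $2^{j_a}\le2/\Delta_a$, and the number of pulls of $a$ is at most
$$\sum_{j\le j_a}n_j=O\Big(\big(4^{j_a}+2^{j_a}/\epsilon\big)\log\frac{Kj_a}\delta\Big).$$
This gives the stated bound. ∎

## VI. Discussion and Future Directions

We have shown that the size of an ordered domain obstructs privacy only when the task depends on more than the order of the records. For ordinal tasks, private algorithms can be designed on a grid of polynomial size. Equivalently, any impossibility result for such a task on the real line already holds on that grid, up to a factor $O(d\log(2/\epsilon))$ in the privacy parameter and an additive $\delta$ in the failure probability.

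Two limitations should be noted. The absolute constants in our proof are large, and we have not tried to reduce them. Also, Corollary 1 requires the grid algorithm to be accurate on every dataset, because the embedded records are not independent samples.

*Open Problems for Privacy.* Theorem 4 concerns a single map that must serve all private algorithms. We do not know whether the logarithm is needed for some individual ordinal task. Nor do we know the optimal loss when $1/\epsilon$ grows more slowly than every power of $N$.

A broader question is which structures other than orders admit such an embedding. Point sets in the plane, with tasks that depend only on the orientations of triples, are a natural next case.

## Appendix A: Proof of Theorem 1

We write $U\asymp V$ if $U/V$ lies between two positive absolute constants. The *scale* of an integer $g\ge0$ is $\lfloor\log_2(g+1)\rfloor$. Exactly $2^s$ integers have scale $s$. For $k\in\mathbb Z$ and $s\ge0$, define
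$$\kappa(k)=\frac{2^{-|k|}}{(1+|k|)^2},\qquad\nu(s)=2^{-|s-h|},\qquad Z(s)=\sum_{s'\ge0}\kappa(s-s')\nu(s').$$
We use three facts:
$$\kappa(k\pm1)\asymp\kappa(k),\qquad\sum_{i\in\mathbb Z}\kappa(i)\kappa(k-i)\le24\kappa(k),\qquad\nu(s)\le Z(s)\le3\nu(s).\tag{4}$$
The first is immediate. For the second, note that $|i|+|k-i|\ge|k|$, that one of $|i|$ and $|k-i|$ is at least $|k|/2$, and that $\sum_i(1+|i|)^{-2}\le3$. The third follows from $\kappa(0)=1$ and $\nu(s')\le2^{|s-s'|}\nu(s)$.

Let $g_0,g_1,\dots$ be the Markov chain on the nonnegative integers with transition probabilities
$$P(g,g')=\frac{\kappa(s-s')\,\nu(s')\,2^{-s'}}{Z(s)},$$
where $s$ and $s'$ are the scales of $g$ and $g'$. The chain is reversible with respect to the summable weights $\nu(s)Z(s)2^{-s}$. Start it in the corresponding stationary law, and put $S_j=g_1+\dots+g_j$.

*Part (a).* The total weight is at least $\nu(h)Z(h)\ge1$. Hence $g_j$ has scale $s$ with probability at most $\nu(s)Z(s)\le3\cdot4^{-|s-h|}$. Taking $s=0$ bounds the probability of a tie. Moreover,
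$$\mathbb Eg_j\le\sum_{s\ge0}3\cdot4^{-|s-h|}\,2^{s+1}\le6\cdot2^h\Big(2+\frac17\Big)\le13\cdot2^h .$$

*Part (b).* Deleting $S_j$ replaces $g_j$ and $g_{j+1}$ by their sum. Fix any finite initial sequence of increments, starting at index $0$, whose entries at places $j-1,j,j+1$ are $a,g,b$. Its probability after the merge, divided by its probability under the original chain, is
$$Q=\frac{\sum_{g'+g''=g}P(a,g')P(g',g'')P(g'',b)}{P(a,g)P(g,b)} .$$
It suffices to show that $Q\asymp1$.

Let $s_a,s,s_b,s',s''$ be the scales of $a,g,b,g',g''$. Since $Z\asymp\nu$, the factors $\nu$ telescope in both numerator and denominator, and we get
$$Q\asymp\sum_{g'+g''=g}2^{s-s'-s''}\,\frac{\kappa(s_a-s')\,\kappa(s'-s'')\,\kappa(s''-s_b)}{\kappa(s_a-s)\,\kappa(s-s_b)} .\tag{5}$$

For the lower bound, keep the terms with $g',g''\ge\lfloor g/4\rfloor$. There are at least $(g+1)/2\ge2^{s-1}$ of them. In each we have $s',s''\in[s-2,s]$, so by (4) each term is $\asymp2^{-s}$.

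For the upper bound, consider the terms with $g''\ge g'$. In these, $s''\in\{s-1,s\}$. By (4), each such term is at most a constant times
$$2^{-s'}\,\frac{\kappa(s_a-s')\,\kappa(s'-s)}{\kappa(s_a-s)} .$$
At most $2^{s'}$ values of $g'$ have scale $s'$. The convolution bound in (4) therefore shows that these terms sum to $O(1)$. The terms with $g'\ge g''$ are handled in the same way, because (5) is symmetric under exchanging $(a,g')$ with $(b,g'')$. ∎

## Appendix B: Proof of Lemma 1

Let $\rho(\ell)$ be the probability that $\ell$ is one of the partial sums $0,\xi_1,\xi_1+\xi_2,\dots$. For $\ell\ge1$, conditioning on the preceding partial sum gives
$$\rho(\ell)=\frac1{2w}\,\mathbb E\big[\text{number of partial sums in }I_\ell\big],\qquad I_\ell=\{\ell-3w,\dots,\ell-w-1\}.$$
The set $I_\ell$ contains at most two partial sums, so $\rho(\ell)\le1/w$.

If $\ell\ge6w$, some partial sum lies in $[\ell-6w,\ell-3w-1]$. Start from the first such sum. With probability $1/8$, the next three spacings are all at most $2w$. They then advance by more than $3w$ in total and cannot jump over $I_\ell$. Hence $\rho(\ell)\ge1/(16w)$ for $\ell\ge6w$.

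The definitions of $\alpha$ and $\beta$ place no constraint on the marks strictly between them. Given $\mathcal E$, these marks therefore have the law of the process started at $\alpha$ and conditioned to visit $\beta$. Since $\beta-\alpha>8w$,
$$\mathbb P[r\in\mathcal M\mid\mathcal E]=\frac{\rho(r-\alpha)\,\rho(\beta-r)}{\rho(\beta-\alpha)}\le\frac{16}w .$$

There are $(w+1)+3w\le5w$ pairs $\sigma<r\le\sigma'$ with $\sigma'-\sigma\in\{w+1,3w\}$. Each satisfies $\alpha<\sigma$ and $\sigma'<\beta$. The conditional probability that a given pair consists of consecutive marks is
$$\frac{\rho(\sigma-\alpha)\cdot\frac1{2w}\cdot\rho(\beta-\sigma')}{\rho(\beta-\alpha)}\le\frac8{w^2}.$$
Adding the contributions gives $\mathbb P[\mathcal B\mid\mathcal E]\le16/w+40/w=56/w$. ∎
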